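# Zero-Infinity Laws for Monte Carlo Approximations to the Posterior Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geyer and Tierney (1992) proved that a Monte Carlo mixture of complete data posteriors converges in $L^1$. We show that, for any stationary ergodic sampler and any $f$-divergence, the error almost surely either tends to zero or has infinite limit superior. For the Kullback-Leibler and chi-square divergences with the mixture in the denominator, convergence holds as soon as the error is finite with positive probability at one sample size. The $L^1$ theorem is extended, without compactness, to Monte Carlo likelihoods whose numerator and denominator come from independent stationary ergodic runs: a proper posterior is recovered exactly when the approximate normalizing constants are eventually bounded. No procedure that sees the model only through the importance ratios succeeds in every model. For Metropolis-Hastings samplers with proposal densities, we also show that the estimated and actual coverages of the approximate level sets agree asymptotically, uniformly in the level.

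---

Tanner and Wong (1987) and Gelfand and Smith (1990) approximate a posterior density by averaging over simulated missing data. Write $x$ for the observed data, $y$ for the missing data, and $p(\theta|x,y)$ for the complete data posterior, a density with respect to a σ-finite measure $\mu$. Given simulations $y_1,y_2,\ldots$ with marginal distribution $P(\cdot|x)$, the mixture

$$h_n(\theta)=\frac1n\sum_{i=1}^n p(\theta|x,y_i) \tag{1}$$

estimates

$$h(\theta)=\int p(\theta|x,y)\,dP(y|x). \tag{2}$$

Geyer and Tierney (1992, Theorem 1) showed that when $p$ is jointly measurable, almost surely $h_n\to h$ almost everywhere and in $L^1$. Their proof uses Scheffé's theorem, which gives no stronger mode of convergence and requires the total mass of the approximation to converge. The second restriction led them to leave open the case of Monte Carlo likelihood on a noncompact parameter space. This note gives necessary and sufficient conditions in both directions.

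The mixture has since been studied as the look-ahead estimator (Henderson and Glynn, 2001; Stachurski and Martin, 2008; Braun, Li, and Stachurski, 2012), with rates and limit theorems under moment conditions. Expected divergences of independently sampled mixtures appear in information theory (Wyner, 1975), and the bias of the logarithm of an average is studied in variational inference under inverse moment conditions (Domke and Sheldon, 2018). We give no rates, but we need no moment or mixing conditions, and the expected error may be infinite at every sample size.

The simulations are taken to be stationary and ergodic throughout. An irreducible Markov chain started in equilibrium has this property, so our almost sure statements hold for such a chain from almost every starting point.

Let $H$ be the distribution with density $h$. Fix a convex function $\varphi:(0,\infty)\to[0,\infty)$ with $\varphi(1)=0$, put $\varphi(0)=\varphi(0+)\le\infty$, and define

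$$r_n=h_n/h,\qquad D_n=\int\varphi(r_n)\,dH.$$

By Tonelli's theorem $h_n$ almost surely puts no mass where $h=0$, so every $f$-divergence has this form. The choice $\varphi(t)=t\log t-t+1$ gives $\int h_n\log(h_n/h)\,d\mu$. The choices $t-1-\log t$ and $t-2+1/t$ give

$$\int h\log\frac{h}{h_n}\,d\mu\qquad\text{and}\qquad\int\frac{h^2}{h_n}\,d\mu-1. \tag{3}$$

These last two choices satisfy the following growth condition: for each $\epsilon\in(0,1)$ there is a finite $C_\epsilon$ such that

$$\varphi(s)\le C_\epsilon\bigl(1+s+\varphi(t)\bigr),\qquad s\ge\epsilon t\ge0. \tag{4}$$

**Theorem 1** *Suppose $p(\theta|x,y)$ is jointly measurable in $\theta$ and $y$, and $y_1,y_2,\ldots$ is stationary and ergodic.*

*(a) For almost all sample paths, either $D_n\to0$ or $\limsup D_n=\infty$.*

*(b) If $\varphi$ satisfies (4), then either $D_n\to0$ almost surely, or almost surely $D_n=\infty$ for all $n$.*

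For $\varphi(t)=|t-1|$ we have $D_n\le2$, and the $L^1$ theorem of Geyer and Tierney is recovered. Part (a) has a scalar precedent: ergodic averages of a real function, integrable or not, converge almost everywhere if their maximal function is finite almost everywhere (Hagelstein, Herden, and Stokolos, 2021; see also Woś, 1987, and Derriennic, 2010). Here convergence at each $\theta$ is already known, and the difficulty is to pass it through a nonlinear integral.

Two lemmas are needed. The first is the argument of Geyer and Tierney, together with a version for double averages. Transformations of a probability space $(\Omega,Q)$ act on a function $g(\theta,\omega)$ through $\omega$, and sums over $t<n$ start at zero.

**Lemma 1** *Let $g(\theta,\omega)\ge0$ be jointly measurable with $E\int g\,dH<\infty$. If $T$ is measure preserving and ergodic, then almost surely $n^{-1}\sum_{t<n}g\circ T^t\to Eg$ almost everywhere $[H]$ and in $L^1(H)$. The same holds for $n^{-2}\sum_{t,j<n}g\circ T^tR^j$ if $T$ and $R$ are commuting measure preserving transformations whose common invariant events are trivial.*

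PROOF. For an integrable random variable, the single averages converge almost surely to its mean by Birkhoff's theorem, and the double averages by Wiener's theorem (Wiener, 1939; Krengel, 1985, Chapter 6). Applying this to $g(\theta,\cdot)$ and using Tonelli's theorem gives convergence almost everywhere. Applying it to $\int g\,dH$ gives convergence of the integrals. Scheffé's theorem then gives convergence in $L^1(H)$. □

We use Lemma 1 through the following observation. Suppose $0\le f_n\le A_n+e_n$, where $f_n\to0$ almost everywhere $[H]$, $A_n\ge0$ converges in $L^1(H)$, and $e_n\ge0$. Then $\min(f_n,A_n)$ is uniformly integrable, so

$$\limsup_n\int f_n\,dH\le\limsup_n\int e_n\,dH. \tag{5}$$

The second lemma cuts a run into blocks that all start at favorable times, with nothing left over. It combines the return time bound of Kac (1947) with the kind of orbit decomposition used by Katznelson and Weiss (1982). The block $\{t+1,\ldots,t+k\}$ is written $(t,k)$.

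**Lemma 2** *Let $T$ be measure preserving, $G$ an event, and $m$ a positive integer. For almost every $\omega\in G$, each set $\{1,\ldots,n\}$ with $n\ge m$ can be partitioned into blocks $(t,k)$ having $T^t\omega\in G$ and $k\ge m$, in such a way that the fraction $\delta_{n,K}$ of indices in blocks longer than $K$ satisfies*

$$\lim_{K\to\infty}\limsup_{n\to\infty}\delta_{n,K}=0. \tag{6}$$

PROOF. Put $\tau(\omega)=\inf\{k\ge m:T^k\omega\in G\}$ on $G$, and $\tau=0$ elsewhere. Fix $N$ and consider the times $t\in\{0,\ldots,N\}$ with $\tau(T^t\omega)>N-t$. Each is a visit to $G$. If $t$ is the first of them, there is no visit in $[t+m,N]$, so there are at most $m$ such times. Taking expectations gives $\sum_{j=0}^NQ(\tau>j)\le m$. Hence $E\tau\le m$, and almost surely every $\tau(T^t\omega)$ is finite.

For $\omega\in G$ set $t_0=0$ and $t_{i+1}=t_i+\tau(T^{t_i}\omega)$, and cut at those $t_i$ that do not exceed $n-m$. Every block $(t,k)$, including the last, has

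$$m\le k\le m+\tau(T^t\omega)\le2\tau(T^t\omega).$$

Thus $\delta_{n,K}$ is at most the $n$th ergodic average of $2\tau1_{[2\tau>K]}$. That average converges almost surely to the conditional expectation of $2\tau1_{[2\tau>K]}$ given the invariant σ-field, which decreases to zero almost surely as $K\to\infty$. □

PROOF OF THEOREM 1. Let $T$ be the shift on sample paths and $Q$ their law. By Lemma 1, almost surely $r_n\to1$ almost everywhere and in $L^1(H)$. In particular $\varphi(r_n)\to0$ almost everywhere.

For (a), the event $\limsup D_n<\infty$ is the union, over positive integers $m$ and $\lambda$, of the events

$$G=\{\omega:D_k\le\lambda\text{ for all }k\ge m\}.$$

It suffices to show that $D_n\to0$ almost surely on each $G$. For the partition of Lemma 2 we have $r_n=\sum_{(t,k)}(k/n)\,r_k\circ T^t$, so by convexity

$$\varphi(r_n)\le\frac1n\sum_{(t,k)}k\,\varphi(r_k)\circ T^t\le\frac1n\sum_{t<n}g_K\circ T^t+e_{n,K},$$

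where $g_K=1_G\sum_{k=m}^Kk\,\varphi(r_k)$ and $e_{n,K}$ is the contribution of the blocks longer than $K$. The definition of $G$ gives

$$\int g_K\,dH\le\lambda K^2,\qquad\int e_{n,K}\,dH\le\lambda\delta_{n,K}.$$

By Lemma 1 and (5), $\limsup D_n\le\lambda\limsup_n\delta_{n,K}$ for every $K$. Now use (6).

For (b), suppose the second alternative fails. Then some event $G=\{D_m\le\lambda\}$ has probability $2\epsilon>0$. Almost surely the set

$$J_n=\{0\le t\le n-m:T^t\omega\in G\}$$

has at least $\epsilon n$ elements for all large $n$. Let $\bar r_n$ be the average of $r_m\circ T^t$ over $t\in J_n$. Each simulation occurs in at most $m$ of these windows, with weight $1/m$ in each. Hence $nr_n\ge|J_n|\bar r_n$, and so $r_n\ge\epsilon\bar r_n$. By (4) and convexity,

$$\varphi(r_n)\le C_\epsilon\Bigl(1+r_n+\frac1{\epsilon n}\sum_{t<n}\bigl(1_G\,\varphi(r_m)\bigr)\circ T^t\Bigr).$$

The right side converges in $L^1(H)$ by Lemma 1, and (5) gives $D_n\to0$. □

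Part (b) covers cases that no bound on $ED_n$ can reach. Let $p(\theta|x,y)=ye^{-y\theta}$ for $\theta>0$, and let the $y_i\ge1$ be independent with $P(y>s|x)=(1+\log s)^{-2}$. Take the first divergence in (3). Jensen's inequality gives $\int h\log^+h\,d\theta\le E\log y=1$, and $\int\theta h\,d\theta\le1$. So $D_1$ is finite and $D_n\to0$ almost surely. On the other hand, splitting the parameter space at $1$ gives

$$D_n\ge H\bigl((1,\infty)\bigr)\min_{i\le n}y_i-\log2,$$

so $ED_n=\infty$ for every $n$.

Without (4), finiteness is not enough, and no condition on the model alone can decide between the alternatives in (a). Take $\varphi(t)=t\log t-t+1$ and probabilities $\beta_k$ with $\sum k\beta_k<\infty$ and $\sum k\beta_k\log k=\infty$. Let $y=(k,j)$, $1\le j\le k$, have probability proportional to $\beta_k$, and let $p(\cdot|x,y)$ be uniform on $((j-1)/k,j/k]$. Then $h=1$ on $(0,1]$. Write $y_n=(k_n,j_n)$.

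Under independent sampling every $D_n$ is finite, but $D_n\ge n^{-1}\log(k_n/n)-1$ whenever $k_n\ge n$. Since $E\log k_1=\infty$, the Borel-Cantelli lemma gives $\limsup D_n=\infty$. Now sample instead with the chain that moves from $(k,j)$ to $(k,j+1)$ when $j<k$, and from $(k,k)$ to $(k',1)$ with probability $\beta_{k'}$. It has the same equilibrium distribution, and its complete sweeps contribute no error, so $|h_n-1|\le(k_1+k_n)/n$. This tends to zero almost surely, because the sweep lengths after the first are independent and identically distributed with finite mean. For this sampler $D_n\to0$.

Highest posterior density regions are approximated by the sets $S_{n,\gamma}=\{\theta:h_n(\theta)\ge\gamma\}$. Wei and Tanner (1990) estimate the coverage $H(S_{n,\gamma})$ by $H_n(S_{n,\gamma})$, where $H_n$ is the empirical distribution of the parameter values $\theta_1,\ldots,\theta_n$ from the same run. Geyer and Tierney (1992, Theorem 2) proved that these two functions of $\gamma$ have the same limit in the Lévy sense. That leaves their difference uncontrolled near a level at which $h$ is flat. For the usual samplers the difference vanishes there too.

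Suppose the state $w=(y,\theta)$ has finitely many coordinates, each in a standard Borel space with a σ-finite measure, and that $\mu$ is the product of the measures belonging to $\theta$. Say that a chain *has densities* if its equilibrium distribution has a density with respect to the full product measure and its transition kernel has the form

$$\sum_Jq_J(w,w'_J)\,dw'_J\,\delta_{w_{J^c}}(dw'_{J^c}).$$

Here $J$ ranges over sets of coordinates, the empty set included. Those in $J$ are redrawn and the others are kept. Gibbs updates and Metropolis-Hastings updates with proposal densities have kernels of this form, as do their compositions and mixtures.

**Theorem 2** *Suppose $p$ is jointly measurable, $w_i=(y_i,\theta_i)$ is a stationary ergodic Markov chain for the joint posterior that has densities, and each coordinate of $\theta$ has positive probability of changing in one step. Then almost surely*

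$$\sup_\gamma\bigl|H_n(S_{n,\gamma})-H(S_{n,\gamma})\bigr|\to0.$$

PROOF. Fix $\epsilon>0$. By ergodicity there is a $k$ such that, with probability at least $1-\epsilon$, every coordinate of $\theta$ changes in each half of a run of $2k$ steps. Put

$$\xi_t=(w_t,y_{t+1},\ldots,y_{t+2k-1},w_{t+2k}).$$

Let $M(\xi_t,\cdot)$ be the conditional distribution of $\theta_{t+k}$ given $\xi_t$, and let $M_n=n^{-1}\sum_{t=1}^nM(\xi_t,\cdot)$.

We first compare $H_n$ with $M_n$. Fix a residue class modulo $2k$, and condition on all the $y_i$ and on the $w_t$ with $t$ in the class. This fixes $h_n$. By the Markov property, the $\theta_{t+k}$ with $t$ in the class are then independent with distributions $M(\xi_t,\cdot)$. For any $N\le n$ independent real variables $X_i$ and any $\eta>0$,

$$\Pr\Bigl(\sup_\gamma\Bigl|\sum_{i=1}^N\bigl(1_{[X_i\ge\gamma]}-\Pr(X_i\ge\gamma)\bigr)\Bigr|>\eta n\Bigr)\le B_\eta e^{-\eta^2n/2},$$

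where $B_\eta$ depends only on $\eta$. This follows from the inequality of Hoeffding (1963), applied to the open and closed half-lines at quantiles of the average distribution spaced $\eta/2$ apart. Apply the bound conditionally to the variables $h_n(\theta_{t+k})$ with $t\le n$, use the Borel-Cantelli lemma, and add over the classes. Shifting the indices by $k$ changes $H_n$ by at most $k/n$, so almost surely

$$\sup_\gamma|H_n(S_{n,\gamma})-M_n(S_{n,\gamma})|\to0. \tag{7}$$

Next we compare $M_n$ with $H$. The law of $(w_t,\ldots,w_{t+2k})$ is a finite sum of terms, one for each sequence of redrawn sets $J$. Keep the terms in which every coordinate of $\theta$ is redrawn in each half. Their total mass is at least $1-\epsilon$.

In any such term, the coordinates of $w_t$ and all the redrawn values have a joint density. The vector $\theta_{t+k}$ consists of some of these variables, and $\xi_t$ is a function of the others. The induced measure of $(\theta_{t+k},\xi_t)$ is therefore absolutely continuous with respect to a product measure. It is then absolutely continuous with respect to the product of its own marginals, and hence with respect to the product of $H$ and the law of $\xi_t$.

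Adding the resulting densities gives a jointly measurable $g(\theta,\xi)\ge0$ with $Eg\le1$ almost everywhere and $\int Eg\,dH\ge1-\epsilon$, such that almost surely $M(\xi_t,A)\ge\int_Ag(\theta,\xi_t)\,dH$ for all $A$. By Lemma 1,

$$\liminf_n\inf_A\bigl(M_n(A)-H(A)\bigr)\ge-\epsilon.$$

Taking complements gives $\limsup_n\sup_A|M_n(A)-H(A)|\le\epsilon$. Combine this with (7) and let $\epsilon\to0$ along a sequence. □

For these samplers, if the level is chosen from the run so that the fraction of the $\theta_i$ inside the region tends to $1-\alpha$, then the exact posterior probability of the region also tends to $1-\alpha$, whether or not $h$ has flat parts.

When the complete data likelihood has an intractable normalizing constant, Smith (1992) suggested forming a posterior from the Monte Carlo likelihood (Geyer and Thompson, 1992; Geyer, 1994). This is a ratio $l_n=a_n/c_n$ of two averages,

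$$a_n(\theta)=\frac1n\sum_{i=1}^nu(\theta,y_i),\qquad c_n(\theta)=\frac1n\sum_{j=1}^nv(\theta,z_j).$$

With unnormalized complete data densities $f_\theta$ and an importance density $f_*$, one takes $u=f_\theta(x,y)/f_*(x,y)$ and $v=f_\theta(z)/f_*(z)$. The $z_j$ are complete data simulated from $f_*$, and the $y_i$ are simulated from $f_*$ conditionally on $x$. If no data are missing, $u$ does not depend on $y$.

We allow any jointly measurable $u$ and $v$ with values in $[0,\infty)$ whose means $a(\theta)$ and $c(\theta)$ satisfy $a<\infty$ and $0<c<\infty$ almost everywhere. Put $l=a/c$, with the conventions $1/0=\infty$ and $0\cdot\infty=0$ in all ratios. For a prior density $\pi$, possibly improper, define

$$Z=\int l\pi\,d\mu,\qquad Z_n=\int l_n\pi\,d\mu.$$

From now on $h=l\pi/Z$, $H$ is its distribution, and $h_n=l_n\pi/Z_n$ whenever $0<Z_n<\infty$. The mixture (1) is the special case $u=p$ and $v=\pi=1$, in which $Z_n=1$.

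Geyer and Tierney obtained convergence under continuity conditions after restricting $\theta$ to a compact set, and doubted that the restriction could be removed in general. Habeck, Rudolf, and Sprungk (2020) treat an exactly known numerator. For independent $z_j$ they bound the expected $L^1$ error by

$$\frac2{\sqrt n}\int\Bigl(E(c_1/c-1)^2\;E(c/c_1)^2\Bigr)^{1/2}dH,$$

which requires second moments and inverse second moments of the importance ratios. The next theorem identifies exactly when convergence occurs.

**Theorem 3** *Let $u$ and $v$ be as above, let $(y_i)$ and $(z_j)$ be stationary ergodic sequences independent of each other, and suppose $0<Z<\infty$.*

*(a) For almost all sample paths, $h_n\to h$ almost everywhere $[\mu]$ and in $L^1$ if and only if $\limsup Z_n<\infty$. In that case $Z_n\to Z$.*

*(b) Convergence holds almost surely if, for some $m$, $\int(a\pi/c_m)\,d\mu$ is finite with positive probability. In particular, if $u$ does not depend on $y$, then either convergence holds almost surely, or almost surely $Z_n=\infty$ for all $n$.*

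PROOF. Let $T$ shift the $y_i$ and let $R$ shift the $z_j$. These transformations commute, and by independence they preserve the joint law $Q$. By Fubini's theorem and the ergodicity of each sequence, their common invariant events are trivial.

The ergodic theorem and Tonelli's theorem show that almost surely $l_n\pi\to l\pi$ almost everywhere, and that $l_n\pi=0$ almost everywhere on $\{h=0\}$. If $\limsup Z_n=\infty$, then $h_n$ is undefined infinitely often or tends to zero almost everywhere along a subsequence, so it does not converge to $h$ in either sense.

For the remaining assertions put $r_n=l_n/l$, so that $\int r_n\,dH=Z_n/Z$. It suffices to prove $\int|r_n-1|\,dH\to0$.

We need an inequality for the denominator. Suppose $J\subset\{0,\ldots,n-k\}$ has at least $\epsilon n$ elements. Counting windows as in Theorem 1(b) gives $nc_n\ge\sum_{j\in J}c_k\circ R^j$. The inequality between arithmetic and harmonic means then gives

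$$\frac1{c_n}\le\frac1{\epsilon^2n}\sum_{j\in J}\frac1{c_k\circ R^j}. \tag{8}$$

For (a), fix positive integers $m$ and $\lambda$, and let

$$\begin{aligned}
G&=\Bigl\{\omega:\int r_k\,dH\le\lambda\text{ for all }k\ge m\Bigr\},\\
G_\epsilon&=\Bigl\{\omega:\sum_{j<N}1_G(R^j\omega)\ge2\epsilon N\text{ for all }N\ge1\Bigr\}.
\end{aligned}$$

On $G$ the averages $N^{-1}\sum_{j<N}1_G\circ R^j$ are all positive. Their limit is the conditional probability of $G$ given the $R$-invariant σ-field, which is positive almost surely on $G$. So almost every point of $G$ belongs to $G_\epsilon$ for some rational $\epsilon>0$, and it is enough to prove convergence almost surely on each $G_\epsilon$.

Apply Lemma 2 to $T$, $G_\epsilon$, and $m$. By (6), for large $n$ every block $(t,k)$ has $k\le n/2$. Since $T^t\omega\in G_\epsilon$, the set

$$J=\{0\le j\le n-k:T^tR^j\omega\in G\}$$

has at least $\epsilon n$ elements. Multiply (8) for this $J$ by $(k/n)\,a_k\circ T^t$, add over the blocks, and divide by $l$. The result is

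$$r_n\le\frac1{\epsilon^2n^2}\sum_{(t,k)}\sum_{j<n}k\,(1_Gr_k)\circ T^tR^j\le\frac1{\epsilon^2n^2}\sum_{t,j<n}g_K\circ T^tR^j+e_{n,K},$$

where $g_K=1_G\sum_{k=m}^Kkr_k$ and $e_{n,K}$ is the contribution of the blocks longer than $K$. By the definition of $G$,

$$\int g_K\,dH\le\lambda K^2,\qquad\int e_{n,K}\,dH\le\lambda\delta_{n,K}/\epsilon^2.$$

The double average converges in $L^1(H)$ by Lemma 1. Since $|r_n-1|\le1+r_n$, (5) gives

$$\limsup_n\int|r_n-1|\,dH\le\frac{\lambda}{\epsilon^2}\limsup_n\delta_{n,K},$$

and (6) finishes the proof of (a).

For (b), note that $\int(a\pi/c_m)\,d\mu=Z\int(c/c_m)\,dH$. Choose $\lambda$ so that $G=\{\int(c/c_m)\,dH\le\lambda\}$ has probability $2\epsilon>0$. This event depends only on the $z_j$. Almost surely, therefore, (8) applies for all large $n$ with $k=m$ and $J=\{0\le j\le n-m:R^j\omega\in G\}$. It gives

$$r_n\le\frac1{\epsilon^2n^2}\sum_{t,j<n}g\circ T^tR^j,\qquad g=1_G\,\frac{a_1}{a}\,\frac{c}{c_m}.$$

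By independence $E\int g\,dH\le\lambda$, so Lemma 1 and (5) give the convergence. If $u$ does not depend on $y$, then $a_m=a$ and the integral in (b) is $Z_m$. □

Without missing data, the condition is often immediate. If the observed $x$ has positive probability under $f_*$, then $l_1\le1$ on the event $z_1=x$, and every proper prior qualifies. In an exponential family with canonical statistic $s$, simulated at parameter value $\psi$,

$$\frac1{l_m(\theta)}=\frac1m\sum_{j=1}^m\exp\langle\theta-\psi,\,s(z_j)-s(x)\rangle.$$

If with positive probability $s(x)$ lies in the convex hull of $s(z_1),\ldots,s(z_m)$, then $l_m\le m$ on that event, and again every proper prior qualifies. If with positive probability it lies in the interior, then $l_m$ decays exponentially on that event, and the flat prior qualifies too.

There remains the case in which $Z_n$ is always infinite. One might hope to handle it with compact sets that grow at a rate chosen from the output, or by truncating $l_n$. No such device works for all models. Call a *rule* any sequence of measurable maps that take the simulated functions $v(\cdot,z_1),\ldots,v(\cdot,z_n)$ to a probability density $\hat h_n$. A rule may depend on $u$ and $\pi$, but has no other knowledge of the model. The proof below is a diagonal construction of the kind used for slow convergence results in density estimation (Devroye, 1983).

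**Theorem 4** *Let $\mu$ be counting measure on $\{1,2,\ldots\}$, $\pi(\theta)=2^{-\theta}$, and $u=1$. For every rule there is a model with no missing data, independent and identically distributed $z_j$, and $0<Z<\infty$, in which $\int|\hat h_n-h|\,d\mu$ does not tend to zero in probability.*

PROOF. Let $z=(z(1),z(2),\ldots)$ have independent uniform coordinates on $[0,1]$. For a sequence $b$ with $0\le b_\theta\le4^{-\theta}$, define

$$v(\theta,z)=\begin{cases}1/b_\theta,&z(\theta)<b_\theta,\\ 1,&z(\theta)>1-4^{-\theta},\\ 4^{-\theta},&\text{otherwise.}\end{cases}$$

Take $f_\theta=v(\theta,\cdot)$, $f_*=1$, and $x=(1,1,\ldots)$, so that $u=1$. Then $1\le c(\theta)\le2$ if $b_\theta>0$, while $0<c(\theta)\le2\cdot4^{-\theta}$ if $b_\theta=0$. Thus $0<Z<\infty$ whenever $b$ has at most one zero. If it has exactly one, at $i\ge2$, then $h(i)\ge2/3$. Suppose a rule is consistent in probability for all these models.

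Start from $b_\theta=4^{-\theta}$ and $i_0=n_0=1$. At stage $k$ choose $i_k>i_{k-1}$ with

$$n_{k-1}\sum_{\theta\ge i_k}4^{-\theta}\le1/8,$$

and let $b^k$ be the current sequence with entry $i_k$ replaced by zero. By consistency there is an $n_k>n_{k-1}$ such that $\hat h_{n_k}(i_k)>1/2$ with probability at least $3/4$ under $b^k$. End the stage by setting entry $i_k$ equal to $\min(4^{-i_k},1/(8n_k))$.

The limiting sequence $b$ has no zeros. The functions $v(\cdot,z)$ for $b$ and $b^k$ coincide unless $z(i_k)<b_{i_k}$, or $z(\theta)<4^{-\theta}$ for some $\theta\ge i_{k+1}$. The probability that this happens in the first $n_k$ simulations is at most $1/4$. So under $b$, for every $k$, we have $\hat h_{n_k}(i_k)>1/2$ with probability at least $1/2$. But $h(i_k)\to0$ under $b$, which contradicts consistency. □

In this sense the doubt of Geyer and Tierney was justified, since the tails cannot always be controlled from the simulations alone. For models without missing data, however, Theorem 3 shows that the failure of integrability they noticed is the only obstacle. If the exact posterior is proper and the approximate one has positive probability of being proper at some sample size, no compact set is needed.
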